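\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Tail estimates for tangent stable processes]{Tail estimates for tangent stable processes\\ beyond the UMD property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bod\'o and Yaroslavtsev showed that the estimate
\[
\P\Bigl(\sup_{r\geq0}\|N_r\|>t\Bigr)\lesssim \frac{s^q}{t^q}+\P\Bigl(\sup_{r\geq0}\|M_r\|>s\Bigr),\qquad s,t>0,
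\]
for all tangent conditionally symmetric processes characterizes UMD Banach spaces. We determine how far beyond UMD it extends in the Schatten and Lebesgue scales for processes with symmetric $\alpha$-stable jump characteristics, $0<\alpha<2$, such as stable stochastic integrals. For finite-dimensional processes of this kind it holds with a dimension-free constant in the Schatten class $S^p$ if and only if $p>\alpha/2$, and in $\ell^p$ if and only if $p>\alpha-1$ (here $0<p<\infty$). In particular it holds for these processes in the trace class, and in fact in the predual of every von Neumann algebra. The same thresholds govern the corresponding Lorentz norm inequalities of order below $\alpha$ and the weak $L^\alpha$ inequality.
\end{abstract}
\maketitle

\section{Introduction}

Two processes are tangent if they have the same local characteristics. Comparing tangent processes is the basic step of stochastic integration in Banach spaces, and its natural setting is the class of UMD spaces, those in which martingale differences are unconditional (see \cite{Yar}). Write $M^*:=\sup_{r\geq0}\|M_r\|$ and fix $q\in(0,\infty)$. Bod\'o and Yaroslavtsev \cite[Theorem 4]{BY} proved that a Banach space $V$ is UMD if and only if
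\begin{equation}\label{eq:tail}
\P(N^*>t)\leq C\Bigl(\frac{s^q}{t^q}+\P(M^*>s)\Bigr),\qquad s,t>0,
\end{equation}
for all $V$-valued tangent conditionally symmetric processes $M$ and $N$. They also showed that UMD remains necessary for purely discontinuous quasi-left continuous processes. The application announced in \cite{BY} concerns a smaller class, namely integrals with respect to symmetric stable processes and random measures.

Several weaker or more special comparisons are available without UMD. Rosi\'nski and Woyczy\'nski \cite{RW} compare a stable integral $\int H\ud L$ with $(\int\|H\|^\alpha\ud r)^{1/\alpha}$ in the real case and under a smoothness assumption on $V$. For $p\leq\alpha$ such a comparison already fails for deterministic $\ell^p$-valued integrands. Cox and Veraar \cite{CV07,CV11} proved that in $L^p$, $0<p\leq1$, a process is dominated by its decoupled version (see also \cite{CG}), and asked for the same one-sided bound in the trace class $S^1$ \cite[Problem 16]{CV07}. The trace class is further from UMD than $L^1$, as it even fails the analytic UMD property \cite{HP}.

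Our aim is to find the exact range of \eqref{eq:tail} for stable processes in these two scales. We work with \emph{conditionally $\alpha$-stable} processes, $0<\alpha<2$. These are the pure jump processes whose compensator is symmetric and homogeneous of degree $-\alpha$. They take values in finite-dimensional subspaces of $V$, and the constants may not depend on the subspace. First, we show in Theorem \ref{thm:tail} that for such processes and $0<p<\infty$
\begin{equation}\label{eq:thresholds}
\begin{aligned}
&\eqref{eq:tail}\text{ holds in }S^p&&\iff\quad p>\alpha/2,\\
&\eqref{eq:tail}\text{ holds in }\ell^p&&\iff\quad p>\alpha-1.
\end{aligned}
\end{equation}
The positive results extend to all noncommutative and all commutative $L^p$-spaces, respectively. The counterexamples are integrals with respect to real stable L\'evy processes, and they cover both endpoints. Both thresholds tend to the UMD threshold $1$ as $\alpha\uparrow2$, but they differ for every $\alpha<2$. This is so although every real two-dimensional subspace of $S^p$ is isometric to a subspace of $L^p$, by a theorem of Hein\"avaara \cite{Hei}.

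Second, we show in Theorem \ref{thm:lorentz} that the same thresholds govern the Lorentz estimates of \cite{BY}, for orders below $\alpha$ and for weak $L^\alpha$. Finally, the maximal functions can be removed in part of the range. If $1<\alpha<2$ and $L,L'$ are independent copies of a symmetric $\alpha$-stable L\'evy process, then Corollary \ref{cor:terminal} gives
\begin{equation}\label{eq:decoupling}
\E\Bigl\|\int_0^\infty H\ud L\Bigr\|_{S^1}\eqsim_\alpha\E\Bigl\|\int_0^\infty H\ud L'\Bigr\|_{S^1}
\end{equation}
for every predictable matrix-valued $H$ with $\E\int_0^\infty\|H\|^\alpha\ud r<\infty$. Thus stable integrals satisfy both the inequality asked for in \cite{CV07} and its reverse, which is false for general martingales. We do not treat the question of \cite{CV07} for general martingales.

The main work is the positive result in $S^p$ for $p\leq1$. We assign to a jump $h$ from a position $x$ a cost $\Gamma(x,h)$, which measures $h$ relative to $|x|$. The expected total cost of $M$ controls every process tangent to $M$. For stable jumps, an exact formula bounds this cost by the growth of $\E\|M\|_p^p$. The formula contains the factor $\sin\pi(p-\alpha/2)$, which is positive exactly above the threshold.

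\section{Conditionally stable processes}

Fix $\alpha\in(0,2)$. Filtrations satisfy the usual conditions, and all vector spaces are regarded as real. A \emph{$V$-valued process} starts at $0$ and takes values in some finite-dimensional subspace $E$ of the quasi-Banach space $V$. We write $\lesssim_A$ for an inequality up to a constant depending only on $A$. Constants never depend on $E$ or on the stochastic basis.

A semimartingale $M$ is called \emph{conditionally $\alpha$-stable} if its characteristics relative to an odd truncation function are $(0,0,\nu)$ (see \cite[Section II.2]{JS}), where almost surely
\[
\nu(I\times cB)=|c|^{-\alpha}\nu(I\times B),\qquad c\neq0,\quad I\in\mathcal B(\R_+),\quad B\in\mathcal B(E\setminus\{0\}).
\]
In the terminology of \cite{BY}, such a process is conditionally symmetric, purely discontinuous and quasi-left continuous. Two such processes are \emph{tangent} if they have the same compensator $\nu$. Both notions are preserved by linear maps and by restriction to stochastic intervals.

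Throughout, $L$ is the symmetric L\'evy process with L\'evy measure $|y|^{-1-\alpha}\ud y$ and no Gaussian part, and $L'$ is an independent copy of it. For predictable $H$ with $\int_0^r\|H\|^\alpha<\infty$ for all $r$, and predictable signs $\epsilon$, the integrals $\int H\ud L$, $\int\epsilon H\ud L$ and $\int H\ud L'$ are tangent and conditionally $\alpha$-stable.

For $b>0$ let $M^{(b)}$ be $M$ with all jumps of norm greater than $b$ removed. Its compensator is $\nu_b:=\one_{\|h\|\leq b}\,\nu$. Put
\[
m(b):=\E\,\nu(\R_+\times\{\|h\|>b\})=b^{-\alpha}m(1).
\]
Homogeneity gives the polar formula
\begin{equation}\label{eq:polar}
\int\phi(r,h)\ud\nu=\alpha\int\one_{\|h\|>b}\int_0^\infty\phi\Bigl(r,\frac{tbh}{\|h\|}\Bigr)\frac{\dd t}{t^{1+\alpha}}\ud\nu
\end{equation}
for nonnegative or integrable $\phi$. Here $\nu_b$ corresponds to the range $t\leq1$. If $m(1)<\infty$, it follows that $M^{(b)}$ is an $L^2$-bounded martingale and that $M_\infty$ exists. If moreover $\|\cdot\|^p$ is subadditive and $p<\alpha$, then
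\begin{equation}\label{eq:bigjumps}
\E\bigl((M-M^{(b)})^*\bigr)^p\leq\E\int\one_{\|h\|>b}\|h\|^p\ud\nu=\frac{\alpha}{\alpha-p}\,b^pm(b).
\end{equation}

We write $D_hf(x):=f(x+h)+f(x-h)-2f(x)$. Let $X$ be a purely discontinuous $L^2$-bounded martingale with symmetric compensator $\nu$, and let $f\in C^2(E)$ have bounded first and second derivatives. For stopping times $\sigma\leq\sigma'$, It\^o's formula gives
\begin{equation}\label{eq:dynkin}
\E\bigl(f(X_{\sigma'})-f(X_\sigma)\bigr)=\frac12\,\E\int_{(\sigma,\sigma']\times E}D_hf(X_{r-})\,\nu(\dd r,\dd h).
\end{equation}
The function $f$ may depend on an $\mathcal F_\sigma$-measurable parameter, provided the bounds on its derivatives are uniform.

\section{Trace inequalities}

Let $\A$ be a von Neumann algebra with a faithful normal finite trace $\tr$. For Schatten classes it is enough to think of a matrix algebra. We denote the adjoint of $y$ by $y^\dagger$ and its operator norm by $\|y\|_\infty$, and we set
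\[
\|y\|_p^p:=\tr|y|^p,\qquad \rk y:=\tr\one_{(0,\infty)}(|y|),\qquad \Theta_\beta(y):=\tr\min(|y|^\beta,1),\quad 0<\beta\leq2.
\]
We use the following standard consequences of the calculus of singular numbers \cite{FK}. The functionals $\rk$ and $\|\cdot\|_p^p$, $p\leq1$, are subadditive, and $\rk(ayb)\leq\rk y$. If $y\leq z$ are self-adjoint, then $\tr y_+^p\leq\tr z_+^p$ and $\rk y_+\leq\rk z_+$. Moreover,
\begin{equation}\label{eq:theta}
\Theta_\beta(y+z)\leq4\bigl(\Theta_\beta(y)+\Theta_\beta(z)\bigr),\qquad \Theta_\beta(ayb)\leq\Theta_\beta(\|a\|_\infty\|b\|_\infty y).
\end{equation}

\begin{remark}\label{rem:reduction}
Let $0<p\leq1$. Every finite-dimensional subspace of a noncommutative $L^p$-space is $2$-isomorphic to a space of self-adjoint elements of some such $\A$, equipped with $\|\cdot\|_p$. Indeed, finitely many elements lie in a $\sigma$-finite corner. By \cite[Theorem 3.1]{HJX}, the $L^p$-space of a $\sigma$-finite algebra embeds isometrically into the closure of an increasing union of $L^p$-spaces over finite traces. It remains to approximate a basis by bounded elements and to apply $y\mapsto\widehat y:=\bigl(\begin{smallmatrix}0&y\\y^\dagger&0\end{smallmatrix}\bigr)$. Similarly, approximation by simple functions embeds a finite-dimensional subspace of a commutative $L^p$-space into a real $\ell^p_n$, with distortion depending only on $p$.
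\end{remark}

For the rest of this section let $0<p\leq1$ and $p<\beta<2p$. For $x=x^\dagger$ and $h$ in $\A$ define
\[
k_\lambda(x,h):=(|x|+\lambda)^{-1/2}h(|x|+\lambda)^{-1/2},\qquad \Gamma(x,h):=\int_0^\infty\lambda^{p-1}\Theta_\beta\bigl(k_\lambda(x,h)\bigr)\ud\lambda.
\]
By \eqref{eq:theta},
\begin{equation}\label{eq:gammatrivial}
\Gamma(x,h)\leq\int_0^\infty\lambda^{p-1}\Theta_\beta(h/\lambda)\ud\lambda=\Bigl(\frac1p+\frac1{\beta-p}\Bigr)\|h\|_p^p.
\end{equation}
We want to bound $\Gamma$ by second differences of $\|\cdot\|_p^p$. The first lemma reduces this to self-adjoint perturbations of a positive operator. It uses a factorization in the spirit of \cite{HP}.

\begin{lemma}\label{lem:positiveparts}
For self-adjoint $A,B\in\A$ one has
\[
\tr(A+B)_+^p+\tr(A-B)_+^p\leq2\|A+iB\|_p^p.
\]
\end{lemma}

\begin{proof}
Let $y:=A+iB=w|y|$ be the polar decomposition. Put $u:=w|y|^{1/2}$ and $v:=|y|^{1/2}$, so that $y=uv^\dagger$, and let $z_\pm:=\frac12((1\mp i)u+(1\pm i)v)$. Expanding the products, we find
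\[
z_\pm z_\pm^\dagger=A\pm B+\tfrac12(u-v)(u-v)^\dagger\geq A\pm B,\qquad z_+^\dagger z_++z_-^\dagger z_-=u^\dagger u+v^\dagger v=2|y|.
\]
Hence the left-hand side of the lemma is at most $\tr(z_+^\dagger z_+)^p+\tr(z_-^\dagger z_-)^p$. This is at most $2\tr|y|^p$ because $t\mapsto t^p$ is operator concave.
\end{proof}

Next we compute the second differences of $G(y):=\tr y_+^p$. It is classical that $t_+^{\alpha/2}$ is $\alpha$-harmonic on the positive half-line, and for matrices the measures of \cite{Hei} transfer such sign information to $G$. We need an exact expression, which we obtain by the Birman--Schwinger device. Let
\[
g(u):=\frac{\sin\pi p}{\pi}\log|1-u^2|-\cos(\pi p)\one_{|u|>1},\qquad u\in\R,
\]
where the first term is absent if $p=1$.

\begin{lemma}\label{lem:identity}
Let $\rho\in\A$ be positive and invertible and let $A=A^\dagger\in\A$. Then
\begin{equation}\label{eq:identity}
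D_AG(\rho)=p\int_0^\infty\lambda^{p-1}\tr g\bigl(k_\lambda(\rho,A)\bigr)\ud\lambda.
\end{equation}
Moreover,
\begin{equation}\label{eq:sine}
\int_0^\infty g(t)\frac{\dd t}{t^{1+\alpha}}=\frac{\sin\pi(p-\alpha/2)}{\alpha\sin(\pi\alpha/2)}.
\end{equation}
\end{lemma}

\begin{proof}
For $0<\theta<1$ we have the classical, absolutely convergent integrals
\[
\int_0^\infty\frac{\log(1+t)}{t^{1+\theta}}\ud t=\frac{\pi}{\theta\sin\pi\theta},\qquad \int_0^\infty\frac{\log|1-t|}{t^{1+\theta}}\ud t=\frac{\pi}{\theta}\cot\pi\theta.
\]
By the second one with $\theta=\alpha/2$, the integral in \eqref{eq:sine} equals $\alpha^{-1}(\sin(\pi p)\cot(\pi\alpha/2)-\cos\pi p)$. This proves \eqref{eq:sine}. With $\theta=p<1$ the two integrals give
\[
u_+^p=p\int_0^\infty\lambda^{p-1}\Bigl(\frac{\sin\pi p}{\pi}\log\Bigl|\frac{\lambda+u}{\lambda}\Bigr|-\cos(\pi p)\one_{\lambda+u<0}\Bigr)\ud\lambda,\qquad u\in\R.
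\]
For $p=1$ we use instead $u_+=u+\int_0^\infty\one_{\lambda+u<0}\ud\lambda$, whose linear term has no second difference. Integrate these formulas against the spectral distributions of $\rho\pm A$ and $\rho$. With $d:=(\rho+\lambda)^{1/2}$ and $k:=k_\lambda(\rho,A)$ we have $\lambda+\rho\pm A=d(1\pm k)d$. Therefore
\begin{align*}
\tr\log|\lambda+\rho\pm A|&=\tr\log(\lambda+\rho)+\tr\log|1\pm k|,\\
\rk(\lambda+\rho\pm A)_-&=\rk(1\pm k)_-.
\end{align*}
The first equality is the multiplicativity of the Fuglede--Kadison determinant $\exp\tr\log|\cdot|$ (see \cite[Section 2]{HS}). The second is Sylvester's law of inertia: $-dyd\leq dy_-d$ gives $\rk(dyd)_-\leq\rk y_-$, and $d$ is invertible. Adding over the two signs yields \eqref{eq:identity}.
\end{proof}

\begin{proposition}\label{prop:key}
Assume in addition that $\alpha<\beta$, so that $p>\alpha/2$. Let $\eps>0$ and $F(x):=\|x+i\eps\|_p^p$. There are $C_1,C_2>0$ depending only on $\alpha,\beta,p$ such that for all self-adjoint $x,h\in\A$
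\[
\int_0^1\Gamma(|x+i\eps|,th)\frac{\dd t}{t^{1+\alpha}}\leq C_1\int_0^1D_{th}F(x)\frac{\dd t}{t^{1+\alpha}}+C_2\|h\|_p^p.
\]
\end{proposition}

\begin{proof}
We first claim that for some $c_1,c_2>0$ and all $u\in\R$
\begin{equation}\label{eq:scalar}
\int_0^1\min(|tu|^\beta,1)\frac{\dd t}{t^{1+\alpha}}\leq c_1\int_0^1g(tu)\frac{\dd t}{t^{1+\alpha}}+c_2\min(|u|^\beta,1).
\end{equation}
After division by $|u|^\alpha$, both integrals have finite positive limits as $|u|\to\infty$. For the second one this follows from \eqref{eq:sine} and $p>\alpha/2$. So there are $c_1$ and $u_0$ such that \eqref{eq:scalar} holds for $|u|\geq u_0$ with any $c_2\geq0$. For all $u$ the left-hand side is at most $|u|^\beta/(\beta-\alpha)$, and
\begin{equation}\label{eq:absolute}
\int_0^1|g(tu)|\frac{\dd t}{t^{1+\alpha}}=|u|^\alpha\int_0^{|u|}|g(t)|\frac{\dd t}{t^{1+\alpha}}\lesssim_{\alpha,p}u^2.
\end{equation}
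Hence a large $c_2$ takes care of $|u|\leq u_0$.

Let $\rho:=|x+i\eps|$ and $A=A^\dagger$. Apply \eqref{eq:scalar} to $k_\lambda(\rho,A)$, take the trace, and integrate against $\lambda^{p-1}\ud\lambda$. Fubini's theorem applies by \eqref{eq:absolute} and $\|k_\lambda(\rho,A)\|_\infty\leq\|A\|_\infty/(\eps+\lambda)$. By \eqref{eq:identity} we get
\begin{equation}\label{eq:selfadjoint}
\int_0^1\Gamma(\rho,tA)\frac{\dd t}{t^{1+\alpha}}\leq\frac{c_1}{p}\int_0^1D_{tA}G(\rho)\frac{\dd t}{t^{1+\alpha}}+c_2\Gamma(\rho,A).
\end{equation}

Now write $x+i\eps=w\rho$ with a unitary $w$ commuting with $\rho$. Let $w^\dagger h=A+iB$ with $A,B$ self-adjoint, and put $A_\pm:=A\pm B$. Then $\|A_\pm\|_p^p\leq2\|h\|_p^p$. Since $F(x+th)=\|(\rho+tA)+itB\|_p^p$ for real $t$ and $F(x)=G(\rho)$, Lemma \ref{lem:positiveparts} gives
\[
D_{tA_+}G(\rho)+D_{tA_-}G(\rho)\leq2D_{th}F(x).
\]
Since $w^\dagger h=\frac{1+i}2A_++\frac{1-i}2A_-$, \eqref{eq:theta} gives
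\[
\Gamma(\rho,th)=\Gamma(\rho,tw^\dagger h)\leq4\bigl(\Gamma(\rho,tA_+)+\Gamma(\rho,tA_-)\bigr).
\]
It remains to add \eqref{eq:selfadjoint} for $A_+$ and $A_-$ and to use \eqref{eq:gammatrivial}.
\end{proof}

We also need upper bounds for the second differences of two bounded functions. Put
\[
\Psi(y):=\tr\frac{|y|^2}{1+|y|^2},\qquad z_\lambda(x):=x(x+i\lambda)^{-1}=1-i\lambda(x+i\lambda)^{-1}.
\]

\begin{lemma}\label{lem:differences}
\begin{enumerate}[\rm(i)]
\item For $y,v\in\A$ one has $|D_v\Psi(y)|\leq2\Theta_2(v)$.
\item Let $e\in\A$ be a projection, $a\geq1$, $\lambda>0$, and $f(x):=\Psi(az_\lambda(x)e)$. For self-adjoint $x,h$ one has $|D_hf(x)|\lesssim\Theta_2(ak_\lambda(x,h))$, with an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:psi}
|\Psi(y+v)-\Psi(y)|\leq\rk v,\qquad|\Psi'(y)v|\leq\|v\|_1,\qquad|\Psi''(y)(v,v)|\leq2\|v\|_2^2.
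\end{equation}
The first bound follows from the interlacing of singular numbers. For the other two, differentiate $\Psi(y)=\frac12\operatorname{Re}\operatorname{Tr}(1-i(\widehat y+i)^{-1})$, where $\operatorname{Tr}$ is the sum of the traces of the two diagonal entries, and use $\|(\widehat y+i)^{-1}\|_\infty\leq1$.

(i) Let $v_0:=v\one_{[0,1]}(|v|)$. By \eqref{eq:psi}, $|D_v\Psi(y)|\leq2\rk(v-v_0)+2\|v_0\|_2^2=2\Theta_2(v)$.

(ii) Let $d:=(|x|+\lambda)^{1/2}$, $k:=k_\lambda(x,h)$, $k_0:=k\one_{[0,1/(2a)]}(|k|)$ and $h_0:=dk_0d$. Then
\[
\rk(k-k_0)+a^2\|k_0\|_2^2\leq4\Theta_2(ak).
\]
By the resolvent identity, $z_\lambda(x\pm h)-z_\lambda(x\pm h_0)$ has rank at most $\rk(k-k_0)$. Hence $|D_hf(x)-D_{h_0}f(x)|\leq2\rk(k-k_0)$.

The operator $U:=d^{-1}(x+i\lambda)d^{-1}$ satisfies $\|U^{-1}\|_\infty\leq\sqrt2$. As $\|k_0\|_\infty\leq\frac12$, we get $\|(U+tk_0)^{-1}\|_\infty\leq5$ for $|t|\leq1$. Consider
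\[
Z(t):=az_\lambda(x+th_0)e=ae-ia\lambda\,d^{-1}(U+tk_0)^{-1}d^{-1}e.
\]
Since $\lambda\|d^{-1}\|_\infty^2\leq1$, we have $\|Z'(t)\|_2\leq25a\|k_0\|_2$ and $\|Z''(t)\|_1\leq250a\|k_0\|_2^2$. By \eqref{eq:psi}, $|D_{h_0}f(x)|\leq\sup_{|t|\leq1}|(\Psi\circ Z)''(t)|\leq1500a^2\|k_0\|_2^2$.
\end{proof}

\section{Moment and good-$\lambda$ inequalities}

The next proposition does not use stability. Its proof adapts Cuculescu's projections \cite{Cuc} and their use in Randrianantoanina's weak type inequality for martingale transforms \cite{Ran}. Here the projections are built from the resolvents of the process, with a different precision at each scale.

\begin{proposition}\label{prop:upper}
Let $0<p\leq1$ and $p<\beta<2p$, and let $E$ be a finite-dimensional space of self-adjoint elements of $\A$. Let $X$ and $Y$ be $E$-valued purely discontinuous $L^2$-bounded martingales with the same symmetric compensator $\nu$. Then
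\[
\E\|Y_\infty\|_p^p\lesssim_{p,\beta}\E\int\Gamma(X_{r-},h)\,\nu(\dd r,\dd h).
\]
\end{proposition}

\begin{proof}
We may assume that $E$ generates $\A$, so that $L^2(\A)$ is separable. Let $\gamma:=p/\beta\in(\frac12,1)$ and fix $\mu>0$. For $j\geq0$ set
\[
Z_j(x):=2^{j\gamma}z_{2^j\mu}(x),\qquad c_j(\mu):=\E\int\Theta_2\bigl(2^{j\gamma}k_{2^j\mu}(X_{r-},h)\bigr)\ud\nu.
\]
We will show that
\begin{equation}\label{eq:level}
\E\Psi(Y_\infty/\mu)\lesssim_\gamma\sum_{j\geq0}c_j(\mu).
\end{equation}

\emph{Step 1: the projections.} Let $\sigma_0:=0$ and $\sigma_{l+1}:=\inf\{r>\sigma_l:\|X_r-X_{\sigma_l}\|_\infty>\mu\}$. As $X$ is c\`adl\`ag and converges at infinity, almost surely $\sigma_l=\infty$ for large $l$. For each $j$ define decreasing projections by $e_{j,0}:=1$ and
\[
y_{j,l}:=Z_j(X_{\sigma_{l+1}})e_{j,l},\qquad e_{j,l+1}:=e_{j,l}-\one_{(1,\infty)}(|y_{j,l}|).
\]
As an element of $L^2(\A)$, $e_{j,l}$ is a Borel function of $X_{\sigma_1},\ldots,X_{\sigma_l}$. We have $Z_j(X_{\sigma_{l+1}})e_{j,l+1}=y_{j,l}\one_{[0,1]}(|y_{j,l}|)$. Consequently $\|Z_j(X_{\sigma_l})e_{j,l}\|_\infty\leq1$ for all $l$, and
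\[
\Psi\bigl(Z_j(X_{\sigma_{l+1}})e_{j,l+1}\bigr)+\tfrac12\tr(e_{j,l}-e_{j,l+1})\leq\Psi\bigl(Z_j(X_{\sigma_{l+1}})e_{j,l}\bigr).
\]
Subtract $\Psi(Z_j(X_{\sigma_l})e_{j,l})$ from both sides and sum over $l<n$. Since $Z_j(0)=0$ and $\Psi\geq0$, \eqref{eq:dynkin} and Lemma \ref{lem:differences}(ii) give $\E\tr(1-e_{j,n})\lesssim c_j(\mu)$. The projections $e_l:=\bigwedge_je_{j,l}$ are decreasing and $\mathcal F_{\sigma_l}$-measurable, and
\begin{equation}\label{eq:removed}
\E\tr(1-e_n)\lesssim\sum_{j\geq0}c_j(\mu),\qquad n\geq0.
\end{equation}

\emph{Step 2: the compressed jumps.} Let $\sigma_l<r\leq\sigma_{l+1}$ and $x:=X_{r-}$, so that $\|x-X_{\sigma_l}\|_\infty\leq\mu$. By the resolvent identity and $\gamma<1$, each $Z_j$ is $\mu^{-1}$-Lipschitz in the operator norm. Hence $\|Z_j(x)e_l\|_\infty\leq2$ for all $j$. For $u\geq0$ we have
\[
u\leq\mu+\sum_{j\geq0}2^{j+2}\mu\,\frac{u^2}{u^2+4^j\mu^2},
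\]
as one sees from the term with $2^j\mu\leq u<2^{j+1}\mu$. Applying this to $|x|$ and using $\gamma>\frac12$, we obtain
\[
\|(|x|+\mu)^{1/2}e_l\|_\infty^2\leq K\mu,\qquad K:=2+16\sum_{j\geq0}2^{j(1-2\gamma)}<\infty.
\]
By \eqref{eq:theta} it follows that
\begin{equation}\label{eq:compressed}
\Theta_2(e_lhe_l/\mu)\leq K^2\Theta_2\bigl(k_\mu(X_{r-},h)\bigr),\qquad h\in E,\quad\sigma_l<r\leq\sigma_{l+1}.
\end{equation}

\emph{Step 3: the tangent process.} Put $\widetilde Y_n:=\sum_{l<n}e_l(Y_{\sigma_{l+1}}-Y_{\sigma_l})e_l$. On $(\sigma_l,\sigma_{l+1}]$ apply \eqref{eq:dynkin} to $Y$ and the function
\[
y\mapsto\Psi\bigl((\widetilde Y_l+e_l(y-Y_{\sigma_l})e_l)/\mu\bigr).
\]
Lemma \ref{lem:differences}(i) and \eqref{eq:compressed} yield $\E\Psi(\widetilde Y_n/\mu)\leq K^2c_0(\mu)$. Further, $e_n(Y_{\sigma_n}-\widetilde Y_n)e_n=0$, so $\rk(Y_{\sigma_n}-\widetilde Y_n)\leq2\tr(1-e_n)$. By \eqref{eq:psi} and \eqref{eq:removed}, \eqref{eq:level} holds with $Y_{\sigma_n}$ in place of $Y_\infty$. Letting $n\to\infty$ proves \eqref{eq:level}.

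Finally, integrate \eqref{eq:level} against $\mu^{p-1}\ud\mu$. The left-hand side becomes a positive multiple of $\E\|Y_\infty\|_p^p$. After the substitutions $\lambda=2^j\mu$, the right-hand side becomes
\[
\E\int\!\!\int_0^\infty\lambda^{p-1}\sum_{j\geq0}2^{-jp}\Theta_2\bigl(2^{j\gamma}k_\lambda(X_{r-},h)\bigr)\ud\lambda\ud\nu.
\]
Since $p<2\gamma$ and $p/\gamma=\beta$, we have $\sum_j2^{-jp}\min(4^{j\gamma}u^2,1)\lesssim_{p,\beta}\min(|u|^\beta,1)$. This completes the proof.
\end{proof}

In the commutative case the role of \eqref{eq:sine} is played by the classical integral
\begin{equation}\label{eq:psiscalar}
\begin{split}
\psi(\theta)&:=\int_0^\infty\bigl(|1+t|^\theta+|1-t|^\theta-2\bigr)\frac{\dd t}{t^{1+\alpha}}\\
&\phantom{:}=\mathrm B(\theta+1,\alpha-\theta)\,\frac{2\sin(\pi\theta/2)\cos(\pi(\alpha-\theta)/2)}{\sin(\pi\alpha/2)},\qquad0<\theta<\alpha,
\end{split}
\end{equation}
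where $\mathrm B$ is the beta function. We need its value only for $\theta\leq1$. There it follows from Lemma \ref{lem:identity} with $\A=\mathbb C$ and $\rho=1$, together with $\int_1^\infty(t-1)^\theta t^{-1-\alpha}\ud t=\mathrm B(\theta+1,\alpha-\theta)$. Thus $\psi(\theta)$ has the sign of $\theta-(\alpha-1)$. The resulting submartingale property of $|L|^\theta$ is known from the Tanaka formulas of \cite{SY,EK}.

\begin{proposition}\label{prop:moment}
Let $0<p\leq1$ and assume one of the following:
\begin{enumerate}[\rm(a)]
\item $p>\alpha/2$ and $E$ is a finite-dimensional space of self-adjoint elements of $\A$, equipped with $\|\cdot\|_p$;
\item $\alpha-1<p<\alpha$ and $E=\ell_n^p$.
\end{enumerate}
There is $C_0$ depending only on $\alpha$ and $p$ such that for all $E$-valued tangent conditionally $\alpha$-stable $M$ and $N$ with $m(1)<\infty$
\begin{equation}\label{eq:moment}
\E\|N^{(b)}_\infty\|^p\leq C_0\bigl(\E\|M_\infty^{(b)}\|^p+b^pm(b)\bigr),\qquad b>0.
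\end{equation}
\end{proposition}

\begin{proof}
(a) Fix $\beta$ with $\max(\alpha,p)<\beta<2p$, and let $X:=M^{(b)}$. The function $F$ of Proposition \ref{prop:key} equals $\tr\varphi(x)$ with $\varphi(u)=(u^2+\eps^2)^{p/2}$. It is smooth on $E$, and its first two derivatives are bounded because $\varphi'$ and $\varphi''$ are. By \eqref{eq:polar}, Proposition \ref{prop:key} and \eqref{eq:dynkin},
\begin{align*}
\E\int\Gamma(|X_{r-}+i\eps|,h)\ud\nu_b&\leq C_1\E\int D_hF(X_{r-})\ud\nu_b+\alpha C_2b^pm(b)\\
&=2C_1\bigl(\E F(X_\infty)-F(0)\bigr)+\alpha C_2b^pm(b)\\
&\leq2C_1\E\|X_\infty\|_p^p+\alpha C_2b^pm(b).
\end{align*}
Let $\eps\to0$ using Fatou's lemma, and apply Proposition \ref{prop:upper} with $Y=N^{(b)}$.

(b) First let $n=1$, and fix $\theta$ with $\max(\alpha-1,0)<\theta<p$. Let $f:=|\cdot|^\theta*\chi$, where $\chi$ is a smooth compactly supported probability density. Then $|D_hf|\lesssim_{\chi,\theta}\min(h^2,|h|^\theta)$. As $\theta-\alpha>-1$, Fubini's theorem gives
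\[
\int_0^\infty D_{th}f(x)\frac{\dd t}{t^{1+\alpha}}=\psi(\theta)|h|^\alpha\,(|\cdot|^{\theta-\alpha}*\chi)(x)\geq0.
\]
By It\^o's formula and \eqref{eq:polar}, $f(M)$ is a local submartingale. It is a submartingale because $\E(M^*)^p<\infty$ by \eqref{eq:bigjumps}. Shrinking the support of $\chi$ to $0$, we see that $|M|^\theta$ is a submartingale. Doob's inequality in $L^{p/\theta}$ gives $\E(M^*)^p\lesssim_{\alpha,p}\E|M_\infty|^p$. Real tangent conditionally symmetric processes satisfy
\begin{equation}\label{eq:real}
\E(N^*)^p\lesssim_p\E(M^*)^p
\end{equation}
by \cite[Theorem 13]{BY}. Hence $\E|N_\infty|^p\lesssim_{\alpha,p}\E|M_\infty|^p$. For general $n$, sum this over the coordinates and apply \eqref{eq:bigjumps} to $M$ and $N$.
\end{proof}

A stopping time argument in the manner of Burkholder \cite{Bur} turns \eqref{eq:moment} into a good-$\lambda$ inequality.

\begin{proposition}\label{prop:goodlambda}
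Let $0<p\leq1$. Let $V$ be a noncommutative $L^p$-space with $p>\alpha/2$, or a commutative $L^p$-space with $p>\alpha-1$. There are $c,C>0$ depending only on $\alpha$ and $p$ such that for all $V$-valued tangent conditionally $\alpha$-stable $M$ and $N$
\begin{equation}\label{eq:goodlambda}
\P(N^*>t)\leq C\exp\bigl(-c(t/s)^p\bigr)\P(N^*>s)+C\,\P(M^*>s),\qquad t\geq s>0.
\end{equation}
\end{proposition}

\begin{proof}
Passing to an equivalent quasi-norm only changes $c$ and $C$. By Remark \ref{rem:reduction} we may therefore assume that we are in case (a) or (b) of Proposition \ref{prop:moment}.

Let $b:=2^{1/p}s$ and $\tau:=\inf\{r:\|M_r\|>s\}$. A jump of $M$ of norm greater than $b$ at a time $r\leq\tau$ forces $\|M_r\|^p>b^p-s^p=s^p$. Hence
\begin{equation}\label{eq:onejump}
\#\{r\leq\tau:\|\Delta M_r\|>b\}\leq\one_{\tau<\infty}=\one_{M^*>s}.
\end{equation}
Let $X$ and $Y$ be $M^{(b)}$ and $N^{(b)}$ stopped at $\tau$. Then $(X^*)^p\leq3s^p$. By tangency, the left-hand side of \eqref{eq:onejump} has the same expectation for $N$ as for $M$. Thus
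\begin{equation}\label{eq:agree}
\P(Y\not\equiv N)\leq2\P(M^*>s).
\end{equation}

For stopping times $\sigma\leq\sigma'$, apply \eqref{eq:moment} to the increments of $M$ and $N$ over $(\sigma\wedge\tau,\sigma'\wedge\tau]$. For these processes $m(b)\leq\P(\sigma<\infty)$ by \eqref{eq:onejump}, so
\[
\E\|Y_{\sigma'}-Y_\sigma\|^p\leq8C_0s^p\,\P(\sigma<\infty).
\]
Let $\sigma_0:=\inf\{r:\|Y_r\|>s\}$ and $\sigma_{l+1}:=\inf\{r>\sigma_l:\|Y_r-Y_{\sigma_l}\|^p>16C_0s^p\}$. By Markov's inequality, $\P(\sigma_l<\infty)\leq2^{-l}\P(Y^*>s)$. As $\|\Delta Y\|^p\leq2s^p$, on $\{\sigma_l=\infty\}$ we have $(Y^*)^p\leq(3+l(16C_0+2))s^p$. Therefore
\[
\P(Y^*>t)\leq C\exp\bigl(-c(t/s)^p\bigr)\P(Y^*>s),\qquad t\geq s.
\]
Using \eqref{eq:agree} on both sides, we obtain \eqref{eq:goodlambda}.
\end{proof}

\section{The range of the $L^0$ to $L^0$ inequalities}

We can now prove \eqref{eq:thresholds}.

\begin{theorem}\label{thm:tail}
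Let $\alpha\in(0,2)$ and $p,q\in(0,\infty)$. Consider the assertion that \eqref{eq:tail} holds, with one constant $C$, for all $V$-valued tangent conditionally $\alpha$-stable processes $M$ and $N$.
\begin{enumerate}[\rm(i)]
\item It is true for $V=S^p$ if and only if $p>\alpha/2$. In that case it is true for every noncommutative $L^p$-space.
\item It is true for $V=\ell^p$ if and only if $p>\alpha-1$. In that case it is true for every commutative $L^p$-space.
\end{enumerate}
In particular, it is true for the predual of every von Neumann algebra.
\end{theorem}

\begin{proof}
\emph{The ``if'' parts.} For $p\leq1$ use Proposition \ref{prop:goodlambda}; the case $t<s$ is trivial. For $1<p<\infty$ every noncommutative $L^p$-space is UMD (see \cite{PX}), so \cite[Theorem 4]{BY} applies.

\emph{The ``only if'' part of \textup{(i)}.} Let $p\leq\alpha/2$ and $n=2^K$. Define $\R^n$-valued processes $u$ and $v$ by
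\[
u_r(i):=\int_0^r\one_{(2i-2,2i-1]}\ud L,\qquad v_r(j):=\int_0^r\one_{(2j-1,2j]}\ud L.
\]
Their terminal coordinates $\xi_i:=u_\infty(i)$ and $\eta_j:=v_\infty(j)$ are independent copies of $L_1$. Since $u$ and $v$ move on disjoint time intervals, the processes
\[
M:=uv^{\mathsf T}=\int u_-\ud v^{\mathsf T}+\int\dd u\,v_-^{\mathsf T},\qquad N:=\int u_-\ud v^{\mathsf T}-\int\dd u\,v_-^{\mathsf T}
\]
are integrals with respect to $L$ whose integrands agree up to a deterministic sign. So they are tangent and conditionally $\alpha$-stable.

The matrix $M_r$ has rank at most one, whence
\[
M^*\leq\sum_{i=1}^{2n}\sup_{i-1\leq r\leq i}|L_r-L_{i-1}|^2.
\]
The summands are i.i.d.\ with tails $O(t^{-\alpha/2})$, and $\alpha/2<1$. Thus $n^{-2/\alpha}M^*$ is bounded in probability as $n\to\infty$. If \eqref{eq:tail} held, then by choosing first $s$ and then $t$ large we would get the same for $n^{-2/\alpha}N^*$. We show that this is false.

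We have $N_\infty=(T_{ij}\xi_i\eta_j)_{i,j}$, where $T_{ij}=1$ for $i\leq j$ and $T_{ij}=-1$ for $i>j$. In any dimension $d$, all singular values of the matrix $T$ are at least $1$. Indeed,
\[
2x_i=(Tx)_i-(Tx)_{i+1}\quad(i<d),\qquad2x_d=(Tx)_d+(Tx)_1,
\]
so $|x|\leq|Tx|$ in the Euclidean norm.

For $0\leq k<K$ split $\{1,\ldots,n\}$ into $2^k$ consecutive blocks of length $\ell:=2^{-k}n$. Call a block \emph{good} if its first half contains an $i$ with $|\xi_i|\geq\ell^{1/\alpha}$ and its second half contains a $j$ with $|\eta_j|\geq\ell^{1/\alpha}$. Since $\P(|L_1|\geq\ell^{1/\alpha})\gtrsim_\alpha1/\ell$, the blocks are good independently with probability at least $2\delta$, where $\delta>0$ depends only on $\alpha$.

Select one such row $i$ and one such column $j$ from each good block. The resulting submatrix of $N_\infty$ is a smaller copy of $T$, multiplied on both sides by diagonal matrices with entries of modulus at least $\ell^{1/\alpha}$. Its singular values are therefore at least $\ell^{2/\alpha}$. By Chebyshev's inequality, outside an event of probability at most $\delta^{-2}2^{-k}$, the matrix $n^{-2/\alpha}N_\infty$ thus has at least $\delta2^k$ singular values of size at least $2^{-2k/\alpha}$.

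Choose $k_0$ with $\delta^{-2}\sum_{k\geq k_0}2^{-k}\leq\frac12$. Integrating the counting function of the singular values against $p\lambda^{p-1}\ud\lambda$, we get, with probability at least $\frac12$,
\[
\|n^{-2/\alpha}N_\infty\|_p^p\geq\delta(1-2^{-2p/\alpha})\sum_{k_0\leq k<K}2^{k(1-2p/\alpha)}.
\]
Since $p\leq\alpha/2$, the right-hand side tends to infinity with $K$.

\emph{The ``only if'' part of \textup{(ii)}.} Let $p\leq\alpha-1$, so that $\alpha>1$. Let $X=\int H\ud L$, where $H_r=1$ for $r\leq1$ and $H_r=X_{r-}$ for $r>1$, and let $Y:=\int H\ud L'$. For $T\geq1$, $X_T/L_1$ is a stochastic exponential. By symmetry it is the limit in probability, as $\eps\to0$, of the products of $1+\Delta L_r$ over $1<r\leq T$ with $|\Delta L_r|>\eps$. The exponential formula for Poisson measures, together with uniform integrability from a higher moment, gives
\begin{equation}\label{eq:exponential}
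\E|X_T|^\theta=\E|L_1|^\theta\exp\bigl((T-1)\psi(\theta)\bigr),\qquad0<\theta<\alpha.
\end{equation}
The same approximation shows that $X$ is a martingale. So $\E\sup_{r\leq T}|X_r|^p<\infty$ by Doob's inequality with an exponent in $(1,\alpha)$. We claim that
\begin{equation}\label{eq:ratio}
\E|Y_T|^p\big/\E|X_T|^p\to\infty,\qquad T\to\infty.
\end{equation}

Given $L$, the process $Y$ has independent symmetric increments, and $Y_T$ has the law of $(\int_0^T|H|^\alpha\ud r)^{1/\alpha}L'_1$. In particular $\E|Y_T|^p\geq\E|L_1|^p$. If $p<\alpha-1$, then $\psi(p)<0$ and \eqref{eq:ratio} follows. If $p=\alpha-1$, then $\E|X_T|^p$ is a positive constant, while $X_T\to0$ in probability by \eqref{eq:exponential} with $\theta<p$. Dominated convergence forces $\E(X^*)^p=\infty$. By \eqref{eq:real} and L\'evy's inequality applied conditionally on $L$,
\[
\E\sup_{r\leq T}|X_r|^p\lesssim_p\E\sup_{r\leq T}|Y_r|^p\leq2\E|Y_T|^p,
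\]
and \eqref{eq:ratio} follows again.

Now fix $T$. Run $n$ independent copies $(X^i,Y^i)$ of $(X,Y)|_{[0,T]}$ one after another, the $i$-th in the $i$-th coordinate, and multiply by $n^{-1/p}$. This gives tangent conditionally $\alpha$-stable processes $M$ and $N$ in $\ell_n^p$ with
\[
(M^*)^p\leq\frac1n\sum_{i=1}^n|X_T^i|^p+\frac1n\max_{i\leq n}\sup_{r\leq T}|X^i_r|^p,\qquad(N^*)^p\geq\frac1n\sum_{i=1}^n|Y_T^i|^p.
\]
As $n\to\infty$, the right-hand sides tend in probability to $\E|X_T|^p$ and $\E|Y_T|^p$. So \eqref{eq:tail} would give $1\leq C(s/t)^q$ whenever $s^p>\E|X_T|^p$ and $t^p<\E|Y_T|^p$. This contradicts \eqref{eq:ratio}.
\end{proof}

\begin{remark}
For $p>\alpha/2$, monotone convergence extends \eqref{eq:tail} to processes with arbitrary range in $S^p$, provided that their upper left $n\times n$ corners are tangent and conditionally $\alpha$-stable for every $n$.
\end{remark}

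\begin{remark}
For $\alpha\geq1$ the conclusion for preduals does not extend to all Banach spaces, as a variant of Garling's example \cite{Gar} in $c_0$ shows. Index the coordinates of $\ell^\infty_{2^n}$ by $\epsilon\in\{-1,1\}^n$, and let $\xi_k:=L_k-L_{k-1}$. For $r\in(k-1,k]$, $k\leq n$, put $H_r(\epsilon):=\epsilon_k$ if $\epsilon_j=\operatorname{sgn}\xi_j$ for all $j<k$, and $H_r(\epsilon):=0$ otherwise. Then $(\int H\ud L)^*\geq\sum_{k\leq n}|\xi_k|$, which grows faster than $n^{1/\alpha}$ by the law of large numbers. On the other hand, $(\int H\ud L')^*\leq3\sup_{r\leq n}|W_r|$, where $W$ arises from $L'$ by multiplying its increments on $(k-1,k]$ by $\operatorname{sgn}\xi_k$. As $W$ has the law of $L$, this bound is of order $n^{1/\alpha}$.
\end{remark}

\section{Lorentz norms and terminal values}

For a nonnegative random variable $\xi$, let $\|\xi\|_{q,q'}$ be the quasi-norm of $\lambda\mapsto\lambda\,\P(\xi>\lambda)^{1/q}$ in $L^{q'}(\dd\lambda/\lambda)$. We consider the exponents for which $\||L_1|\|_{q,q'}$ is finite.

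\begin{theorem}\label{thm:lorentz}
Let $\alpha\in(0,2)$ and $p\in(0,\infty)$. Let either $0<q<\alpha$ and $0<q'\leq\infty$, or $(q,q')=(\alpha,\infty)$. Then Theorem \ref{thm:tail} remains true with \eqref{eq:tail} replaced by
\begin{equation}\label{eq:lorentz}
\|N^*\|_{q,q'}\leq C\|M^*\|_{q,q'}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{The ``if'' parts.} For $p>1$ the space is UMD, and \eqref{eq:lorentz} is \cite[Theorem 13]{BY}. For $p\leq1$ we use the absorption argument from the proof of that theorem. Let $K\geq1$ and $R>0$, and put $\eta:=C\exp(-cK^p)$ with the constants of \eqref{eq:goodlambda}. Then
\[
\P(N^*\wedge R>Ks)\leq\eta\,\P(N^*\wedge R>s)+C\,\P(M^*>s),\qquad s>0,
\]
and hence
\[
K^{-1}\|N^*\wedge R\|_{q,q'}\lesssim_{q,q'}\eta^{1/q}\|N^*\wedge R\|_{q,q'}+C^{1/q}\|M^*\|_{q,q'}.
\]
The first term on the right is finite, so it can be absorbed once $K$ is large. Then let $R\to\infty$.

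\emph{The ``only if'' parts.} Here $p<1$. Assume \eqref{eq:lorentz}, fix $s>0$, and let $b$ and $\tau$ be as in the proof of Proposition \ref{prop:goodlambda}. By \eqref{eq:onejump} the stopped process $M^\tau$ has $m(b)\leq1$. So it has a jump of norm greater than $t$ with probability at most $m(t)\leq(b/t)^\alpha$. Since $\|M_r\|\leq s$ for $r<\tau$, this gives $\|(M^\tau)^*\|_{q,q'}\lesssim_{\alpha,p,q,q'}s$. By \eqref{eq:lorentz},
\[
\P(N^*>t)\leq\P((N^\tau)^*>t)+\P(\tau<\infty)\lesssim_{\alpha,p,q,q',C}\frac{s^q}{t^q}+\P(M^*>s).
\]
Thus \eqref{eq:tail} holds, and Theorem \ref{thm:tail} applies.
\end{proof}

When $p\leq1$ and $p<\alpha$, the moments of order $p$ can be compared without maximal functions. The case $p=1$ of the following corollary contains \eqref{eq:decoupling}, since $m(1)=\frac2\alpha\E\int_0^\infty\|H\|^\alpha\ud r$ for $M=\int H\ud L$.

\begin{corollary}\label{cor:terminal}
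Let $p$ and $V$ be as in Proposition \ref{prop:goodlambda}, and assume that $p<\alpha$. Then all $V$-valued tangent conditionally $\alpha$-stable processes $M$ and $N$ with $m(1)<\infty$ satisfy
\[
\E\|N_\infty\|^p\eqsim_{\alpha,p}\E\|M_\infty\|^p.
\]
\end{corollary}

\begin{proof}
By Remark \ref{rem:reduction} we may assume that Proposition \ref{prop:moment} applies. Let $b\to\infty$ in \eqref{eq:moment}, using \eqref{eq:bigjumps} and $b^pm(b)=b^{p-\alpha}m(1)\to0$. This gives one inequality, and exchanging $M$ and $N$ gives the other.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BY} G.~Bod\'o and I.~Yaroslavtsev. Characterizations of the UMD property via tail estimates for tangent processes. arXiv:2605.09177, 2026.

\bibitem{Bur} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42, 1973.

\bibitem{CG} S.~Cox and S.~Geiss. On decoupling in Banach spaces. \emph{J. Theoret. Probab.}, 34, 2021. arXiv:1805.12377.

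\bibitem{CV07} S.~Cox and M.~Veraar. Some remarks on tangent martingale difference sequences in $L^1$-spaces. \emph{Electron. Comm. Probab.}, 12:421--433, 2007. Numbering as in arXiv:0801.0695.

\bibitem{CV11} S.~Cox and M.~Veraar. Vector-valued decoupling and the Burkholder--Davis--Gundy inequality. \emph{Illinois J. Math.}, 55:343--375, 2011.

\bibitem{Cuc} I.~Cuculescu. Martingales on von Neumann algebras. \emph{J. Multivariate Anal.}, 1:17--27, 1971.

\bibitem{EK} H.-J. Engelbert and V.~P. Kurenok. The Tanaka formula for symmetric stable processes with index $\alpha$, $0<\alpha<2$. \emph{Teor. Veroyatn. Primen.}, 64:328--357, 2019.

\bibitem{FK} T.~Fack and H.~Kosaki. Generalized $s$-numbers of $\tau$-measurable operators. \emph{Pacific J. Math.}, 123:269--300, 1986.

\bibitem{Gar} D.~J.~H. Garling. Random martingale transform inequalities. In \emph{Probability in Banach spaces 6}, Progr. Probab. 20, pages 101--119. Birkh\"auser, 1990.

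\bibitem{HJX} U.~Haagerup, M.~Junge, and Q.~Xu. A reduction method for noncommutative $L_p$-spaces and applications. \emph{Trans. Amer. Math. Soc.}, 362:2125--2165, 2010.

\bibitem{HP} U.~Haagerup and G.~Pisier. Factorization of analytic functions with values in non-commutative $L_1$-spaces and applications. \emph{Canad. J. Math.}, 41:882--906, 1989.

\bibitem{HS} U.~Haagerup and H.~Schultz. Brown measures of unbounded operators affiliated with a finite von Neumann algebra. \emph{Math. Scand.}, 100:209--263, 2007.

\bibitem{Hei} O.~Hein\"avaara. Tracial joint spectral measures. arXiv:2310.03227, 2023.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit theorems for stochastic processes}. Springer, second edition, 2003.

\bibitem{PX} G.~Pisier and Q.~Xu. Non-commutative $L^p$-spaces. In \emph{Handbook of the geometry of Banach spaces, Vol.~2}, pages 1459--1517. North-Holland, 2003.

\bibitem{Ran} N.~Randrianantoanina. Non-commutative martingale transforms. \emph{J. Funct. Anal.}, 194:181--212, 2002.

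\bibitem{RW} J.~Rosi\'nski and W.~A. Woyczy\'nski. Moment inequalities for real and vector $p$-stable stochastic integrals. In \emph{Probability in Banach spaces V}, Lecture Notes in Math. 1153, pages 369--386. Springer, 1985.

\bibitem{SY} P.~Salminen and M.~Yor. Tanaka formula for symmetric L\'evy processes. In \emph{S\'eminaire de Probabilit\'es XL}, Lecture Notes in Math. 1899. Springer, 2007.

\bibitem{Yar} I.~S. Yaroslavtsev. Local characteristics and tangency of vector-valued martingales. \emph{Probab. Surv.}, 17:545--676, 2020.

\end{thebibliography}

\end{document}
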